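# An Efficient Kernel Learning Algorithm That Computes the Ricci Flow

Claude

*Autonomous unpublished manuscript*

Semisupervised kernel design aims to extract the intrinsic structure of the input space from unlabeled data. In this paper, we determine what such a design learns when its output is repeatedly fed back as the next weak kernel. The algorithm alternates entrywise powers with empirical kernel squaring and solves no optimization problem. For data on a closed manifold of any dimension, we prove that the geometry of the learned kernel follows Hamilton's Ricci flow on every compact time interval on which the flow exists. With bandwidth $t$, the error is $O(t)$ in every $C^r$ norm, this rate is sharp, and a number of unlabeled points polynomial in $1/t$ suffices. No curvature condition is needed, and the limit does not depend on the sampling density. As a consequence, on every closed surface the algorithm learns the normalized heat kernel of a metric of constant curvature.

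## 1. Introduction

A kernel method is only as good as its kernel, and much work has gone into learning the kernel from data. Multiple kernel learning [2] uses labels and solves an additional optimization problem. Zhang and Lv [1] proposed a cheaper route. They start from a weak kernel and square it repeatedly over the sample,

$$K(x,u)\longmapsto \frac1n\sum_{i=1}^nK(x,x_i)K(u,x_i), \tag{1}$$

with the aim of uncovering the intrinsic structure of the input space. They close by suggesting that there may be more effective ways to find this structure.

Like cluster kernels [3] and other spectral designs [4], iteration (1) changes the eigenvalues of an integral operator and keeps its eigenfunctions. For a local kernel on a manifold, a suitably normalized version produces the heat kernel of the metric already carried by the weak kernel [5]. Any distortion in that metric is therefore retained. To change the metric, one can localize the learned kernel by an entrywise power and begin again. This alternation is the idea behind Markov clustering [6]. A related feedback scheme, driven by a prescribed feature, was studied in [7].

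We prove that, with the normalizations given below, the alternation solves the Ricci flow [8],

$$\partial_sg(s)=-2\operatorname{Ric}(g(s)). \tag{2}$$

Earlier results suggest such a connection. Bérard, Besson, and Gallot [9] found the Ricci tensor in the first correction to the metric of a heat kernel embedding. Gigli and Mantegazza [10] used heat kernels and optimal transport to construct a family of metrics tangent to (2) at time zero. Both results describe one step. Since (2) is only weakly parabolic, they do not decide whether a number of steps of order $1/t$ follows the flow or amplifies errors. In Kähler geometry, where the flow reduces to a scalar equation, Berman [11] proved the convergence of Bergman kernel iterations. In machine learning, graph analogues of (2) are used for clustering [12], have been analyzed as dynamical systems [13], and have been compared with the evolution of neural features [14]. To our knowledge, no kernel iteration was known to converge to (2) on general closed manifolds, even without sampling error.

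The main new ingredient is a formula for the linearization of one round. Up to a change of coordinates and an error of order $t$, it is an average of heat operators, and hence a contraction. We combine this with Strang's method of high order approximate solutions [15] and with DeTurck's idea of separating out changes of coordinates [16].

The paper proceeds as follows. Section 2 describes the algorithm, and Section 3 states the main results. Section 4 bounds the approximation, propagation, and sample errors. Section 5 works out an example showing that the rate is sharp, and Section 6 concludes. Standard estimates and the proof of the corollary are in the Appendix.

## 2. The Proposed Algorithm

Let $x_1,\dots,x_n$ be unlabeled points drawn independently from a distribution $\rho_X$ on $X\subset\mathbb R^q$, and let $\rho_n$ be their empirical measure. For a kernel $W$ with positive diagonal, write

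$$\overline W(x,u)=\frac{W(x,u)}{\sqrt{W(x,x)W(u,u)}}.$$

The parameters are a bandwidth $t$, a smaller width $\theta$, and a number $N$ of squarings. Put

$$K_0(x,u)=e^{-\|x-u\|^2/4t},\qquad G(x,u)=e^{-\|x-u\|^2/4\theta^2}.$$

One round turns $K_k$ into $K_{k+1}$ in three steps. First, we localize the kernel by an entrywise power and compute the density corrections of [5]:

$$W_0(x,u)=K_k(x,u)^{2^N},\qquad a(x)=\frac1n\sum_iW_0(x,x_i),\qquad b(x)=\frac1n\sum_i\frac{W_0(x,x_i)}{a(x_i)}. \tag{3}$$

Second, we apply the weighted form of (1):

$$W_{j+1}(x,u)=\frac1n\sum_i\frac{W_j(x,x_i)W_j(u,x_i)}{a(x_i)b(x_i)},\qquad 0\le j<N. \tag{4}$$

Third, we smooth and normalize:

$$Z(x,u)=\frac1{n^2}\sum_{i,j}G(x,x_i)W_N(x_i,x_j)G(u,x_j),\qquad K_{k+1}=\overline Z. \tag{5}$$

Every $K_k$ is a smooth, pointwise positive Mercer kernel with unit diagonal. A round costs $N+2$ products of $n\times n$ matrices, besides entrywise operations. It uses no mesh, tangent space, or curvature estimate.

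Given labeled data $\mathbf z=\{(x_i',y_i)\}_{i=1}^m$ with $|y_i|\le M$, a learned kernel $K$ is then used in the usual regularized scheme

$$f^K_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i')-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad 0<\lambda\le1. \tag{6}$$

## 3. Main Results

We first specify the geometry carried by a kernel.

**Definition 1.** The metric of a smooth, pointwise positive, symmetric kernel $K$ on a manifold is the tensor

$$g[K]_{ij}(x)=2t\,\partial_{x^i}\partial_{u^j}\log K(x,u)\big|_{u=x}. \tag{7}$$

Normalization does not change $g[K]$. If $K$ has unit diagonal, then $g[K]=2t\,\partial_x\partial_uK|_{u=x}$. For a Mercer kernel, this is $2t$ times the metric induced by the feature map.

**Assumption 2.** The set $X$ is a smooth, compact, connected $d$-dimensional submanifold of $\mathbb R^q$ without boundary, and $\rho_X$ has a smooth positive density on $X$.

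Under this assumption, $g_0:=g[K_0]$ is the metric induced by $\mathbb R^q$. Let $g(s)$, $0\le s<T_{\max}$, be the maximal solution of (2) with $g(0)=g_0$ [8].

**Theorem 3.** *Suppose that Assumption 2 holds, and fix $T<T_{\max}$ and an integer $r\ge0$. There are exponents $B_1,B_2,B_3$, depending only on $d$ and $r$, and constants $C,t_0>0$ with the following property. Let $0<t\le t_0$, $0<\delta<1$, and*

$$\theta=t^{B_1},\qquad N=\lceil B_2\log_2(1/t)\rceil,\qquad n\ge t^{-B_3}\log(2/\delta). \tag{8}$$

*Then, with probability at least $1-\delta$,*

$$\max_{0\le k\le 6T/t}\big\|g[K_k]-g(kt/6)\big\|_{C^r}\le Ct. \tag{9}$$

The same sample is used in all rounds, and the total number of matrix products is $O(t^{-1}\log t^{-1})$.

Behind Theorem 3 is a purely geometric statement. Let $p_s^g$ be the kernel of $e^{s\Delta_g}$ with respect to the volume of $g$, and define

$$\Phi_t(g)=g[p_t^g]. \tag{10}$$

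This is a Riemannian metric, because the Laplace eigenfunctions include the constants and their differentials span every cotangent space. It is the ideal outcome of one round.

**Theorem 4.** *Let $(X,g_0)$ be any closed connected Riemannian manifold, and let $T<T_{\max}$. For every $r\ge0$ and all sufficiently small $t$, the iterates of $\Phi_t$ satisfy*

$$\max_{0\le k\le6T/t}\big\|\Phi_t^k(g_0)-g(kt/6)\big\|_{C^r}\le Ct. \tag{11}$$

Convergence theorems for the Ricci flow now become statements about kernel learning. Put $c(s)=\operatorname{vol}(g(s))^{2/d}$. In each of the following cases, $g(s)/c(s)$ converges smoothly, as $s\to T_{\max}$, to a metric $g_*$ of constant curvature:

- $d=2$, with no further condition [17, 18];
- $d=3$, and $g_0$ has positive Ricci curvature [8];
- $d\ge4$, and the sectional curvatures of $g_0$ are positive and pointwise strictly $1/4$-pinched [19].

**Corollary 5.** *Suppose that Assumption 2 and one of these conditions hold, and let $\tau,\eta>0$. There is $T<T_{\max}$ such that the following holds for all large integers $j$. Set $t=2^{-j}\tau c(T)$ and run $\lfloor6T/t\rfloor$ rounds with parameters (8). Then run one more round with $N+j$ squarings in (4), and call its output $K^*$. With probability at least $1-\delta$,*

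$$\big\|K^*-\overline{p^{g_*}_\tau}\big\|_\infty\le\eta. \tag{12}$$

*On this event, for every $\mathbf z$ and $\lambda$, the estimators (6) built from $K^*$ and from $\overline{p_\tau^{g_*}}$ differ uniformly by at most $2M\eta/\lambda^2$.*

For a surface of nonpositive Euler characteristic, $g_*$ depends only on the conformal class of $g_0$. The limiting kernel is then unaffected by the sampling density and by an unknown smooth local rescaling of distances. By comparison, the diffusion kernels of [5] remove the density and retain the rescaling. Theorem 4 also goes beyond the one-step expansions of [9, 10], since it holds up to any time before the first singularity, and unlike [11] it needs no complex structure.

## 4. Error Analysis

We compare the learned metrics with a smooth reference sequence. There are three sources of error: the reference solves the ideal iteration only approximately, earlier errors propagate, and each round is computed from a sample. We treat them in this order.

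Fix an even integer $l>d/2+r+20$, and write $\|\cdot\|_j$ for the Sobolev $H^j$ norm. Let $\mathcal G$ be a set of uniformly positive metrics that is bounded in every $C^j$. Constants $C,c$, and the meaning of "small $t$," may depend on $X,\rho_X,T,l$, and $\mathcal G$. The exponents $A$ and $\kappa$ depend only on $d$ and $l$, and $\kappa$ may increase from line to line. We write $\mathcal L_V$ for the Lie derivative along a vector field $V$.

We begin with the approximation error.

**Proposition 6.** *For every integer $\nu\ge1$ there are smooth symmetric tensors $\eta_1(s),\dots,\eta_\nu(s)$ on $[0,T]\times X$, vanishing at $s=0$, such that $\gamma(s)=g(s)+\sum_{j=1}^\nu t^j\eta_j(s)$ satisfies*

$$\Phi_t(\gamma(s))-\gamma(s+t/6)=O(t^{\nu+2}) \tag{13}$$

*in every $C^j$ norm, uniformly for $0\le s\le T-t/6$.*

*Proof.* Apply (7) to the heat kernel expansion (A.1). On the diagonal, $\partial_x\partial_ud_g^2=-2g$ and $\partial_x\partial_u\log u_0=-\operatorname{Ric}/6$. Hence

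$$\Phi_t(g)\sim g-\frac t3\operatorname{Ric}(g)+\sum_{j\ge2}t^jP_j(g), \tag{14}$$

uniformly on $\mathcal G$, where the $P_j$ are smooth nonlinear differential operators.

Expand the left side of (13) in powers of $t$. The coefficient of $t$ vanishes by (2). The coefficient of $t^{j+1}$ vanishes if

$$\partial_s\eta_j=-2D\operatorname{Ric}_g(\eta_j)+F_j, \tag{15}$$

where the smooth tensor $F_j$ is determined by $g,\eta_1,\dots,\eta_{j-1}$.

To solve (15), recall [16] that

$$-2D\operatorname{Ric}_g(\zeta)=\Delta_L\zeta-\mathcal L_{Y(\zeta)}g,\qquad Y(\zeta)=g^{-1}\big(\operatorname{div}\zeta-\tfrac12d\operatorname{tr}\zeta\big),$$

where $\Delta_L$ is the Lichnerowicz Laplacian. Solve the linear parabolic equation $\partial_s\zeta=\Delta_L\zeta+F_j$ with $\zeta(0)=0$, and put $V(s)=-\int_0^sY(\zeta)$. Since $D\operatorname{Ric}_g(\mathcal L_Vg)=\mathcal L_V\operatorname{Ric}(g)$, the tensor $\eta_j=\zeta+\mathcal L_Vg$ solves (15). Induction on $j$ completes the proof. □

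Because $\nu$ is arbitrary, nonlinear estimates may lose any fixed power of $t$, provided that they lose no derivatives. To state them, define

$$Jf(x)=\frac{\int G(x,z)f(z)\,d\rho_X(z)}{\int G(x,z)\,d\rho_X(z)},$$

with $J=I$ when $\theta=0$. On tensors, $J$ acts on the components in $\mathbb R^q$ and is followed by tangential projection. Put

$$K^g_{t,\theta}=\overline{(J\otimes J)p_t^g},\qquad \Phi_{t,\theta}(g)=g[K^g_{t,\theta}].$$

**Lemma 7.** *There is an integer $A\ge11$ such that, for $g\in\mathcal G$, small $t$, $0\le\theta\le t^A$, and smooth symmetric $h$ with $\|h\|_l\le t^A$,*

$$\|D\Phi_t(g)\|_{H^l\to H^l}\le t^{-A},\qquad \|K^g_{t,0}\|_{C^{20}}\le t^{-A}, \tag{16}$$

$$\|\Phi_{t,\theta}(g+h)-\Phi_t(g)-J\,D\Phi_t(g)h\|_l\le t^{-A}(\theta+\|h\|_l^2), \tag{17}$$

$$\|K^{g+h}_{t,\theta}-K^g_{t,0}\|_{C^{20}}\le t^{-A}(\theta+\|h\|_l). \tag{18}$$

*Proof.* We construct a feature map that is holomorphic in $h$. For complex symmetric $h$ with $\|h\|_l<c$, let

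$$\mu=\det(I+g^{-1}h)^{1/2},\qquad L_hf=-\operatorname{div}_g\big(\mu\,(g+h)^{-1}df\big).$$

For $|\arg z|\le3\pi/4$ and small $c$, perturbation from $h=0$ gives

$$|\langle(z\mu+L_h)f,f\rangle|\ge c\,\big(|z|\,\|f\|_0^2+\|df\|_0^2\big).$$

By the Lax–Milgram theorem, $-\mu^{-1}L_h$ generates the analytic semigroup

$$E_s=\frac1{2\pi i}\int e^{sz}(z\mu+L_h)^{-1}\mu\,dz,$$

where the contour consists of the rays $1+e^{\pm3\pi i/4}\mathbb R_+$.

On this contour, $w=(z\mu+L_h)^{-1}\mu f$ satisfies $\|w\|_1\le C\|f\|_0$. Multiplication by an element of $H^l$ is bounded on $H^j$ for $0\le j\le l$. A Neumann series therefore shows that $1+L_h:H^{j+1}\to H^{j-1}$ has a uniformly bounded inverse for these $j$. From

$$(1+L_h)w=\mu f+w-z\mu w$$

we obtain inductively $\|w\|_{j+1}\le C|z|^j\|f\|_j$. Thus $\|E_s\|_{H^j\to H^{j+1}}\le Cs^{-j-1}$ for bounded $s$, and the semigroup property gives $\|E_s\|_{L^2\to H^{l+1}}\le Cs^{-\kappa}$. All these operators are holomorphic in $h$.

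The inclusion $H^{l+1}\subset L^2$ is Hilbert–Schmidt, so $E_{t/2}=E_{t/4}E_{t/4}$ is Hilbert–Schmidt from $L^2$ to $H^{l+1}$. Let $e(x,z)$ be its kernel with respect to $\operatorname{vol}_g$, and put $F_h(x)=\mu^{-1/2}e(x,\cdot)$. Then

$$h\longmapsto F_h\in H^{l+1}(X;L^2)\quad\text{is holomorphic, with}\quad\|F_h\|_{l+1}\le Ct^{-\kappa}. \tag{19}$$

Write $[f_1,f_2]=\int f_1f_2\,d\operatorname{vol}_g$. For real smooth $h$ we have $p_t^{g+h}(x,u)=[F_h(x),F_h(u)]$. Consequently,

$$\Phi_{t,\theta}(g+h)=\Gamma(JF_h),\qquad \Gamma(F)=2t\left(\frac{[dF,dF]}{[F,F]}-\frac{[F,dF]\otimes[F,dF]}{[F,F]^2}\right).$$

The bracket is a bounded bilinear map from $H^l(X;L^2)\times H^l(X;L^2)$ to the Banach algebra $H^l$. By (A.1), the reciprocal of $[F_0,F_0]=p_t^g(x,x)$ is bounded in $H^l$. By (19) and (A.4), $[JF_h,JF_h]$ remains invertible when $\theta$ and $\|h\|_l$ are at most $t^\kappa$. In this range $\Gamma(JF_h)$ is holomorphic and bounded in $H^l$ by a fixed power of $1/t$. Cauchy's estimates bound its first two derivatives, on a smaller ball, by a fixed power of $1/t$.

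Together with (19), (A.4), and Sobolev embedding, this proves (16) and (18). For (17), it remains to compare values and derivatives at $h=0$. The derivative of $\Gamma(JF_h)$ there is $\Gamma'(JF_0)J\dot F$, where $\|\dot F\|_{l+1}\le t^{-\kappa}\|h\|_l$. The operator $\Gamma'(F_0)$ has order one. Any fixed number of derivatives of its coefficients is bounded by $t^{-\kappa}$, by (19) with a larger $l$. Hence (A.4) gives

$$\|\Gamma(JF_0)-\Gamma(F_0)\|_l\le t^{-\kappa}\theta,\qquad \|\Gamma'(JF_0)J\dot F-J\Gamma'(F_0)\dot F\|_l\le t^{-\kappa}\theta\|h\|_l.$$

Taylor's formula now yields (17). □

The linear part needs a much more precise estimate, because it is applied about $1/t$ times. For a one-form $\omega$, write

$$(\mathcal S_g\omega)_{ij}=\nabla_i\omega_j+\nabla_j\omega_i=(\mathcal L_{g^{-1}\omega}\,g)_{ij}.$$

On tensors, $\Delta$ denotes the connection Laplacian of $g$.

**Lemma 8.** *For $g\in\mathcal G$, small $t$, and smooth symmetric $h$, there is a one-form $\omega$ such that*

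$$D\Phi_t(g)h=\mathcal P_gh+\mathcal S_g\omega+\mathcal Rh,\qquad \mathcal P_g=\int_0^1e^{ts(1-s)\Delta}\,ds, \tag{20}$$

*where*

$$\|\mathcal Rh\|_l\le Ct\|h\|_l,\qquad\|\omega\|_l\le C\|h\|_l,\qquad\|\omega\|_{l+1}\le Ct^{-A}\|h\|_l. \tag{21}$$

*Proof.* *Step 1: an exact formula.* Put $\phi=\frac12\operatorname{tr}h$. The variation of the volume form is $\phi\operatorname{vol}_g$, and that of the scalar Laplacian is $-\operatorname{div}((h-\phi g)\nabla\,\cdot)-\phi\Delta$. We claim that the variation of $p_t(x,u)$ is $Q(x,u)+Q(u,x)$, where

$$\begin{aligned}Q(x,u)={}&\int_0^{t/2}\!\!\int_X\Big\{(h-\phi g)\big(\nabla_zp_s(x,z),\nabla_zp_{t-s}(u,z)\big)-\phi\,p_s(x,z)\,\dot p_{t-s}(u,z)\Big\}\,dz\,ds\\&-\frac12\int_X\phi\,p_{t/2}(x,z)\,p_{t/2}(u,z)\,dz.\end{aligned} \tag{22}$$

Here $dz=d\operatorname{vol}_g(z)$, and a dot denotes the time derivative.

Indeed, Duhamel's formula gives the double integral over $0<s<t$, minus the term $\phi(u)p_t(x,u)$ caused by the change of volume. On $t/2<s<t$, integrate the term containing $\dot p_{t-s}$ by parts in $s$. The boundary term at $s=t$ cancels $-\phi(u)p_t(x,u)$, and the substitution $s\mapsto t-s$ gives the claim.

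The function $\Psi=Q/p_t$ is smooth. Put $\omega_1(x)=2t\,d_u\Psi(x,u)|_{u=x}$. Differentiating along the diagonal gives

$$D\Phi_t(g)h=\mathcal S_g\omega_1+\mathcal Qh,\qquad \mathcal Qh=-4t\operatorname{Hess}_u\Psi(x,u)\big|_{u=x}. \tag{23}$$

In $\mathcal Q$, both new derivatives fall on heat kernels whose times are at least $t/2$.

*Step 2: the Euclidean identity.* Work in $\mathbb R^d$. By scaling and translation, take $t=1$ and $x=0$. Consider a plane wave $he^{i\xi\cdot z}$ with a constant matrix $h$, and write $\sigma=s(1-s)$.

The ratio $p_s(0,z)p_{1-s}(u,z)/p_1(0,u)$ is the density of $z=su+\zeta$, where $\zeta$ is a centered Gaussian vector with covariance $2\sigma I$. Moreover,

$$\nabla_z\log p_s=-\frac u2-\frac\zeta{2s},\qquad \nabla_z\log p_{1-s}=\frac u2-\frac\zeta{2(1-s)},\qquad \frac{\dot p_{1-s}}{p_{1-s}}=|\nabla_z\log p_{1-s}|^2-\frac d{2(1-s)}.$$

The expectations of $1,\zeta,\zeta\otimes\zeta$ against $e^{i\xi\cdot\zeta}$ equal $e^{-\sigma|\xi|^2}$ times $1$, $2i\sigma\xi$, and $2\sigma I-4\sigma^2\xi\otimes\xi$, respectively. Substituting into (22), we get

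$$\Psi(0,u)=\int_0^{1/2}e^{is\xi\cdot u-\sigma|\xi|^2}\Big(-\tfrac14h(u,u)+i\,b_s\cdot u+c_s\Big)ds-\tfrac12\phi\,e^{i\xi\cdot u/2-|\xi|^2/4},$$

where

$$b_s=-(\tfrac12-s)h\xi+\tfrac12\phi\,\xi,\qquad c_s=\phi\,(1+s|\xi|^2)-\sigma h(\xi,\xi).$$

Taking the Hessian at $u=0$ yields

$$\begin{aligned}\mathcal Qh&=\Big(\int_0^1e^{-\sigma|\xi|^2}ds\Big)h+\xi\otimes\beta+\beta\otimes\xi,\\ \beta&=\int_0^{1/2}e^{-\sigma|\xi|^2}(4s\,b_s+2s^2c_s\,\xi)\,ds-\tfrac14\phi\,e^{-|\xi|^2/4}\xi.\end{aligned} \tag{24}$$

Accordingly, on any manifold put $h_s=e^{t\sigma\Delta}h$ and $\phi_s=\frac12\operatorname{tr}h_s$, and define

$$\begin{aligned}\omega_2={}&t\int_0^{1/2}\Big\{2s(1-2s)\operatorname{div}h_s-2s\,d\phi_s\\&\qquad\qquad-2s^2\,d\big(\phi_s-st\Delta\phi_s+\sigma t\operatorname{div}\operatorname{div}h_s\big)\Big\}ds+\frac t4\,d\phi_{1/2}.\end{aligned} \tag{25}$$

Its Euclidean symbol at $t=1$ is $-i\beta$. Thus (24) says that the operator

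$$\mathcal Rh:=\mathcal Qh-\mathcal P_gh-\mathcal S_g\omega_2$$

vanishes identically in Euclidean space. On $X$, (20) holds with $\omega=\omega_1+\omega_2$.

*Step 3: passage to the manifold.* By (A.1), the parts of these integral operators supported at a fixed distance from the diagonal are $O(t^j)$ on $H^l$ for every $j$. Near the diagonal, choose a local orthonormal frame and let $z$ denote normal coordinates at $x$. Each operator has the form

$$h\longmapsto\int k(x,z)\,h(\exp_xz)\,dz,$$

with $h$ expressed in the radially parallel frame. For small fixed $z$, the map $x\mapsto\exp_xz$ is a local diffeomorphism with uniform bounds. By Minkowski's inequality, the operator norm on $H^l$ is at most

$$C\sum_{|\alpha|\le l}\int\sup_x|\partial_x^\alpha k(x,z)|\,dz. \tag{26}$$

We estimate (26) using (A.2). In the first term of $\mathcal Q$, the factor $\nabla_zp_s(x,z)$ contributes $O(s^{-1/2})$ after integration in $z$. The factor $\partial_u^2\big(\nabla_zp_{t-s}(u,z)/p_t(x,u)\big)|_{u=x}$ is uniformly $O(t^{-3/2})$. Treating the other two terms likewise bounds (26) by

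$$Ct\Big(\int_0^{t/2}\big(s^{-1/2}t^{-3/2}+t^{-2}\big)ds+t^{-1}\Big)\le C.$$

In $\mathcal S_g\omega_2$, second derivatives of $h_s$ have coefficients $O(ts)$ and kernels of size $O((ts)^{-1})$ in (26). Fourth derivatives have coefficients $O(t^2s^3)$ and kernels of size $O((ts)^{-2})$. So (26) is bounded for this operator, and also for $\mathcal P_g$.

Now replace each heat kernel factor by its Euclidean counterpart. By (A.2), each difference gains a factor $O(t)$ in these bounds. The metric, volume density, and frame differ from the Euclidean ones by $O(|z|^2)$, which gives the same gain. Finally, the connection coefficients vanish at the center. Replacing covariant derivatives there by partial derivatives therefore only discards terms with at least two fewer derivatives, and these also gain $O(t)$.

The Euclidean kernels cancel by Step 2, which proves the first estimate in (21). The same count with one derivative fewer gives $\|\omega\|_l\le C\sqrt t\,\|h\|_l$. Since $\mathcal S_g$ has injective symbol, elliptic regularity gives

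$$\|\omega\|_{l+1}\le C\big(\|\mathcal S_g\omega\|_l+\|\omega\|_l\big).$$

The last estimate in (21) now follows from (16) and (20). □

We can now control the propagation of errors. Set

$$\nu=3A+3,\qquad B_1=\nu+A+2,\qquad\gamma_j=\gamma(jt/6),$$

where $\gamma$ is given by Proposition 6. For small $t$, all $\gamma_j$ lie in one set $\mathcal G$. This choice is not circular, because $A$ does not depend on $\mathcal G$.

**Proposition 9.** *Let $t$ be small, $0\le\theta\le t^{B_1}$, and $k\le6T/t$. Suppose that smooth metrics $g_1,\dots,g_k$ satisfy*

$$\|g_{j+1}-\Phi_{t,\theta}(g_j)\|_l\le t^{\nu+2},\qquad0\le j<k. \tag{27}$$

*Then $\|g_j-\gamma_j\|_l\le Ct^{2A+3}$ for all $j\le k$.*

*Proof.* Use the equivalent norms

$$\|h\|_{(j)}=\|(1-\Delta_{\gamma_j})^{l/2}h\|_{L^2(\gamma_j)}.$$

The operator $\mathcal P_{\gamma_j}$ is a contraction in this norm. Since $\gamma_{j+1}-\gamma_j$ is $O(t)$ with all its derivatives, consecutive norms differ by a factor of at most $1+Ct$.

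We construct a decomposition

$$e_j:=g_j-\gamma_j=h_j+\mathcal L_{V_j}\gamma_j,\qquad h_0=0,\quad V_0=0.$$

Assume inductively that, up to the index $j$,

$$\|e_j\|_l\le t^{2A+5/2},\qquad\|V_j\|_{l+1}\le1. \tag{28}$$

Then (13), (17), and (27) give

$$e_{j+1}=J\,D\Phi_t(\gamma_j)e_j+O(t^{\nu+2})\quad\text{in }H^l. \tag{29}$$

The map $\Phi_t$ commutes with diffeomorphisms. Therefore

$$D\Phi_t(\gamma_j)\mathcal L_{V_j}\gamma_j=\mathcal L_{V_j}\Phi_t(\gamma_j)=\mathcal L_{V_j}\gamma_{j+1}+O(t^{\nu+2}).$$

Apply Lemma 8 to $h_j$, obtaining a one-form $\omega$. The difference $\mathcal S_{\gamma_j}-\mathcal S_{\gamma_{j+1}}$ has order zero and coefficients $O(t)$, so its value on $\omega$ has $H^l$ norm at most $Ct\|h_j\|_l$. With $U=V_j+\gamma_{j+1}^{-1}\omega$, it follows that

$$D\Phi_t(\gamma_j)e_j=\widetilde h+\mathcal L_U\gamma_{j+1},\qquad\|\widetilde h\|_{(j)}\le(1+Ct)\|h_j\|_{(j)}+Ct^{\nu+2}.$$

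Define $V_{j+1}=JU$ and $h_{j+1}=e_{j+1}-\mathcal L_{V_{j+1}}\gamma_{j+1}$. By (21) and (28), $\|U\|_{l+1}\le Ct^{-A}$. Thus (A.4) gives

$$\|J\mathcal L_U\gamma_{j+1}-\mathcal L_{JU}\gamma_{j+1}\|_l\le C\theta t^{-A}\le Ct^{\nu+2}.$$

Combining this with (29) and (A.5), we obtain

$$\begin{aligned}\|h_{j+1}\|_{(j+1)}&\le(1+Ct)\|h_j\|_{(j)}+Ct^{\nu+2},\\ \|V_{j+1}\|_{l+1}&\le(1+Ct)\|V_j\|_{l+1}+Ct^{-A}\|h_j\|_{(j)}.\end{aligned}$$

There are at most $6T/t$ steps. The first recursion gives $\|h_{j+1}\|_l\le Ct^{\nu+1}$, and the second then gives $\|V_{j+1}\|_{l+1}\le Ct^{\nu-A}$. Hence $\|e_{j+1}\|_l\le Ct^{2A+3}$, with $C$ independent of $j$. For small $t$, this restores (28). □

It remains to bound the sample error of one round. Let $\mathsf w$ be the Wasserstein distance of order one between $\rho_n$ and $\rho_X$. The next result is deterministic, so it applies to kernels that depend on the sample. Its proof is a quantitative form of the computation in [5]. Put $\epsilon=2^{-N}t$ and $c_\epsilon=(4\pi\epsilon)^{d/2}$.

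**Proposition 10.** *Let $K$ be smooth, pointwise positive, and symmetric, with unit diagonal. Suppose that $g=g[K]$ and $K$ satisfy*

$$\|K\|_{C^{20}}\le2t^{-A},\qquad K(x,u)\le1-c\|x-u\|^2,\qquad\|g\|_{C^{20}}\le C,\qquad g\ge c\,g_0. \tag{30}$$

*There is $\kappa$ such that, if $t$ is small, $\epsilon\le t^\kappa$, and $\mathsf w\le\epsilon^{(d+5)/2}$, then the kernels obtained from $K$ by (3) and (4) satisfy*

$$\begin{aligned}\Big|c_\epsilon^{-1}\!\iint f_1(x)W_{N'}(x,u)f_2(u)\,d\rho_n\,d\rho_n&-\iint f_1(x)\,p^g_{2^{N'}\epsilon}(x,u)f_2(u)\,d\rho_X\,d\rho_X\Big|\\&\le t^{-\kappa}\sqrt\epsilon\,\|f_1\|_{C^6}\|f_2\|_{C^6}\end{aligned} \tag{31}$$

*for all smooth $f_1,f_2$ and all $N'$ with $2^{N'}\epsilon\le C$.*

*Proof.* Write $W_0=e^{-\psi/4\epsilon}$, where $\psi=-4t\log K$. By (30), we have $W_0\le\exp(-ct\epsilon^{-1/3})$ whenever $\|x-u\|\ge\epsilon^{1/3}$. This is smaller than any power of $\epsilon$. In the remaining region, $K\ge1/2$.

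The symmetric functions $\psi$ and $d_g^2$ agree to second order along the diagonal. The cubic term of their difference changes sign when $x$ and $u$ are exchanged, so it vanishes. In normal coordinates at $x$, therefore,

$$\psi(x,z)=|z|^2+\psi_4(x,z)+O(t^{-\kappa}|z|^5),$$

where $\psi_4$ is a quartic form with coefficients $O(t^{-\kappa})$.

Let $\varrho=d\rho_X/d\operatorname{vol}_g$. Taylor expansion in the Gaussian integral gives

$$c_\epsilon^{-1}\int W_0(x,z)\frac{f(z)}{\varrho(z)}\,d\rho_X(z)=f+\epsilon(\Delta_g+v)f+O\big(t^{-\kappa}\epsilon^{3/2}\|f\|_{C^3}\big). \tag{32}$$

The function $v$ is determined by $\psi_4$ and the scalar curvature, and $\|v\|_{C^3}\le t^{-\kappa}$. The Lipschitz constant of $W_0$ is at most $Ct^{-A}/\epsilon$. By the bound on $\mathsf w$, (32) therefore also holds with $\rho_n$ in place of $\rho_X$.

Take $f=\varrho$ and put $v_1=v+\Delta_g\varrho/\varrho$. Then

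$$c_\epsilon/a=\varrho^{-1}\big(1-\epsilon v_1+O(t^{-\kappa}\epsilon^{3/2})\big).$$

A second application of (32), using the positivity of $W_0$ for the remainder, gives

$$\int W_0(x,z)\frac{f(z)}{a(z)}\,d\rho_n(z)=f+\epsilon(\Delta_g+v-v_1)f+O\big(t^{-\kappa}\epsilon^{3/2}\|f\|_{C^3}\big).$$

For $f=1$ the left side is $b$, so $b=1+O(t^{-\kappa}\epsilon)$. Hence the Markov operator $Pf=b^{-1}\int W_0\,a^{-1}f\,d\rho_n$ satisfies

$$\|Pf-e^{\epsilon\Delta_g}f\|_\infty\le t^{-\kappa}\epsilon^{3/2}\|f\|_{C^4}.$$

The maximum principle for $\Delta_g^je^{s\Delta_g}f$, $j\le3$, and elliptic regularity give $\|e^{s\Delta_g}f\|_{C^4}\le C\|f\|_{C^6}$. Since $P$ contracts the supremum norm, telescoping yields

$$\|P^jf-e^{j\epsilon\Delta_g}f\|_\infty\le t^{-\kappa}\sqrt\epsilon\,\|f\|_{C^6}\qquad\text{whenever }j\epsilon\le C.$$

Finally, (4) implies the exact identity

$$\int W_{N'}(x,u)f_2(u)\,d\rho_n(u)=b(x)\,P^{2^{N'}}(af_2)(x).$$

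Replace $b$ by $1$, then $a/c_\epsilon$ by $\varrho$, and then the power of $P$ by the heat operator. Integrate against $f_1\,d\rho_n$ and replace this last $\rho_n$ by $\rho_X$. Each replacement is within the error in (31). □

*Proof of Theorem 4.* Apply Proposition 9 with $\theta=0$ and $g_j=\Phi_t^j(g_0)$. No embedding of $X$ is needed in this case. Since $\gamma_j-g(jt/6)=O(t)$ and $H^l\subset C^r$, we obtain (11). □

*Proof of Theorem 3.* Partition $X$ into $O(\varepsilon^{-d})$ sets of diameter $\varepsilon$. This gives $\mathbb E\mathsf w\le C(\varepsilon+\sqrt{\varepsilon^{-d}/n})$. After optimizing in $\varepsilon$, McDiarmid's inequality shows that

$$\mathsf w\le Cn^{-1/(d+2)}+C\sqrt{\log(2/\delta)/n}$$

with probability at least $1-\delta$. Once $B_2$ is fixed below, we choose $B_3$ so that this bound is at most $\epsilon^{(d+5)/2}$. We work on that event.

Put $g_k=g[K_k]$. We prove by induction that $K_k$ satisfies (30) and that (27) holds for $j<k$. Both statements are clear for $k=0$.

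Assume them for $k$. Apply (31) with $N'=N$, taking for $f_1$ and $f_2$ the derivatives of $G(x,\cdot)$ in $x$ and of $G(u,\cdot)$ in $u$. Then $Z/c_\epsilon$ is within $t^{-\kappa}\sqrt\epsilon$, in $C^{l+2}$, of the kernel

$$\iint G(x,y)\,p_t^{g_k}(y,z)\,G(u,z)\,d\rho_X(y)\,d\rho_X(z).$$

This kernel has $C^{l+2}$ norm at most $t^{-\kappa}$. Its diagonal is at least $c\theta^{2d}$, as we see by keeping only the constant eigenfunction in $p_t^{g_k}$. Its normalization is $K_{t,\theta}^{g_k}$. For a sufficiently large $B_2$, depending only on $d$ and $l$, we conclude that

$$\|K_{k+1}-K^{g_k}_{t,\theta}\|_{C^{l+2}}\le t^{\nu+3}. \tag{33}$$

This proves (27) for $j=k$. Proposition 9 now gives $\|g_j-\gamma_j\|_l\le Ct^{2A+3}$ for $j\le k+1$, and hence the last two conditions in (30).

By (18) and (33), $K_{k+1}-K^{\gamma_k}_{t,0}$ is $O(t)$ in $C^{20}$. This difference is symmetric and vanishes on the diagonal, so it is also $O(t\|x-u\|^2)$. The first two conditions in (30) follow from (16) and (A.3). Their constants come from the reference metrics and do not grow with $k$.

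The induction is complete, and (9) follows from $\gamma_k-g(kt/6)=O(t)$. □

## 5. A Worked Example

Let $X$ be the unit sphere in $\mathbb R^3$. By symmetry, $\Phi_t^k(g_0)=R_k^2g_0$ for some radii $R_k$. The heat trace of the unit sphere is

$$\Theta(v)=\sum_{j\ge0}(2j+1)e^{-j(j+1)v}=\frac1v+\frac13+\frac v{15}+O(v^2).$$

Taking the trace of (10) and integrating over the sphere gives, with $v=t/R_k^2$,

$$R_{k+1}^2=-R_k^2\,\frac{v\Theta'(v)}{\Theta(v)}=R_k^2-\frac t3-\frac{t^2}{45R_k^2}+O(t^3).$$

The Ricci flow is $g(s)=(1-2s)g_0$. Summing the recursion up to $s=kt/6\le T<1/2$, we find

$$R_k^2=1-2s+\frac t{15}\log(1-2s)+O(t^2). \tag{34}$$

Thus the error in Theorem 4 is exactly of order $t$. By Proposition 9, the learned metrics and the ideal iterates are both within $O(t^2)$ of $\gamma_k$. The rate in Theorem 3 is therefore sharp as well.

## 6. Conclusions and Discussions

Kernel squaring alone reweights a fixed set of eigenfunctions. We have shown that, combined with entrywise powers and normalization, it changes the geometry of the kernel by the Ricci flow. The procedure remains stable for order $1/t$ rounds on one sample of polynomial size. When the rescaled flow converges, it produces the normalized heat kernel of the limiting metric.

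The exponents in (8) are large, and we have not tried to optimize them. The analysis assumes that the data lie exactly on a smooth manifold, and it stops before the first singularity. The algorithm itself remains defined after that time. It would be interesting to know whether it separates the data at a pinching neck in a way that reproduces Ricci flow with surgery. Whether a flowed kernel predicts better than the initial one depends on the target, so in applications the number of rounds can be selected on held-out labels, as the number of squarings is in [1].

## Appendix

The following standard properties were used above. All bounds are uniform over $\mathcal G$.

**(1) Heat kernels.** For the scalar Laplacian, and for the connection Laplacian on a tensor bundle, the heat kernel has the expansion [20, Chapter 2]

$$p_s(x,u)\sim(4\pi s)^{-d/2}e^{-d_g(x,u)^2/4s}\sum_{j\ge0}s^ju_j(x,u) \tag{A.1}$$

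near the diagonal. With enough terms, the remainder and any prescribed number of its derivatives are smaller than any prescribed power of $s$. Away from the diagonal, the same holds for the kernel itself. The coefficient $u_0$ is parallel transport multiplied by $1+\operatorname{Ric}(v,v)/12+O(|v|^3)$, where $u=\exp_xv$.

Use normal coordinates $y,z$ and the radially parallel frame centered at $x$, and let $p^E_s$ be the Euclidean heat kernel. At $(y,z)=(0,0)$, the function $d_g(y,z)^2-|y-z|^2$ vanishes to fourth order, and $u_0-I$ vanishes to second order. Also $d_g(0,z)=|z|$. Differentiating (A.1) gives, for every $L$,

$$\big|\partial_x^\alpha\partial_y^\beta\partial_z^{\beta'}\partial_s^j(p_s-p_s^EI)(0,z)\big|\le Cs^{\,1-j-(d+|\beta|+|\beta'|)/2}\Big(1+\frac{|z|^2}s\Big)^{-L}. \tag{A.2}$$

Here $\partial_x$ differentiates with respect to the center. Each kernel separately obeys this bound with one power of $s$ fewer.

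For $d_g\le\sqrt t$, (A.1) gives $\log\overline{p_t}=-d_g^2/4t+O(d_g^2)$. For $d_g\ge\sqrt t$, it gives $\overline{p_t}\le e^{-1/4}+o(1)$. Hence, for small $t$,

$$\overline{p_t^g}(x,u)\le1-c\|x-u\|^2. \tag{A.3}$$

**(2) The smoothing operator.** If $D$ is a differential operator of order $i$ with smooth coefficients, then

$$\|Jf-f\|_j\le C\theta\|f\|_{j+1},\qquad\|DJf-JDf\|_j\le C\theta\|f\|_{j+i}. \tag{A.4}$$

The second constant is at most a multiple of a $C^{j+i+1}$ norm of the coefficients.

To see this, work in a chart and discard an exponentially small tail. The scalar operator has the form $Jf(x)=\int k_\theta(x,w)f(x+\theta w)\,dw$, where $\int k_\theta\,dw=1$ and all $x$-derivatives of $k_\theta$ decay rapidly in $w$, uniformly in $\theta$. Taylor's formula gives the first bound, and also the second when $D$ is a multiplication operator. For $D=\partial_x$, the commutator has kernel $\partial_xk_\theta$, whose integral is zero, so the same argument applies. Products of these operators give the general case.

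The proof applies to Hilbert-valued functions. It also applies to tensors, since changes of frame and tangential projection are multiplications by smooth matrices.

The scalar kernel of $J$ is positive. With respect to $\operatorname{vol}_g$, its row integrals are $1$ and its column integrals are $1+O(\theta)$. Schur's test gives $\|J\|_{L^2(g)\to L^2(g)}\le1+C\theta$, also on tensors, because their pointwise norms vary smoothly. By (A.4),

$$\|Jf\|\le(1+C\theta)\|f\| \tag{A.5}$$

both for the norms $\|\cdot\|_{(j)}$ and for the Sobolev norms defined by the covariant derivatives of $g_0$.

*Proof of Corollary 5.* At a fixed positive time, (19) shows that the heat kernel depends continuously, in $C^1$, on the metric in $H^l$. Choose $T$ so that the normalized heat kernel of $g(T)/c(T)$ at time $\tau$ is within $\eta/2$ of $\overline{p_\tau^{g_*}}$. By scaling, this kernel equals $\overline{p^{g(T)}_{\tau c(T)}}$.

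Let $k=\lfloor6T/t\rfloor$. On the event used in the proof of Theorem 3, $K_k$ satisfies (30), and $\|g[K_k]-g(T)\|_l\le Ct$. Apply Proposition 10 with $N'=N+j$, so that $2^{N'}\epsilon=\tau c(T)$. The argument for (33) gives

$$\big\|K^*-K^{g[K_k]}_{\tau c(T),\theta}\big\|_\infty=o(1)\qquad\text{as }j\to\infty.$$

Since $\theta\to0$ and $g[K_k]\to g(T)$, the second kernel tends uniformly to $\overline{p^{g(T)}_{\tau c(T)}}$. This proves (12).

Finally, the estimator (6) is $m^{-1}\mathbf k_x^\top(m^{-1}\mathbf K+\lambda I)^{-1}\mathbf y$, where $\mathbf K$ is the labeled Gram matrix and $\mathbf k_x=(K(x,x_i'))_i$. Both kernels in (12) are Mercer kernels bounded by one. Exchanging their vectors $\mathbf k_x$ changes the estimator by at most $M\eta/\lambda$. Exchanging their Gram matrices changes it by at most $M\eta/\lambda^2$, by the resolvent identity. Since $\lambda\le1$, the claim follows. □
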